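# A square-root law for jump warnings in irreversible investment with quadratic risk and a Poisson risk clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bank and Besslich describe warnings about impending jumps by Meyer-σ-fields and solve the irreversible investment problem for a given sensor. We ask how many warnings the best sensor must issue to secure a share $\phi$ of the value $\Gamma$ of a perfect one. In our setting, quadratic risk is assessed at the jumps of a Poisson process with intensity $\lambda$, the discount rate is $r$, and the initial position is $c_0$. At the jumps, the undiscounted reward moves along any suitably square-integrable sequence independent of the jump times. We find a function $A$ in closed form such that, for every $a>A(\phi)$, a total of $a\sqrt{\lambda/r}+K(\phi,a)\log(c_0^2/\Gamma)$ warnings suffices. Lower bounds valid for all Meyer-σ-fields between the predictable and the optional one show that $A(\phi)$ cannot be reduced and that the logarithm cannot be dropped. For compound Poisson rewards with bounded centered jumps and suitable initial data, the best sensor needs order $\sqrt{\lambda/r}$ warnings, whereas threshold sensors need order $\lambda/r$ by time $1/r$.

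## 1. Introduction

A controller who is warned of a shock can act before it affects her, while one who is not warned can only respond to it. Bank and Besslich (2020) express this distinction by a Meyer-σ-field $\Lambda$ in the sense of Lenglart (1980), placed between the predictable σ-field $\mathcal P$ and the optional σ-field $\mathcal O$. In their explicit case study of irreversible investment, the controller's task is to

$$
\text{Maximize}\qquad V(C):=\mathbb E\left[\int_{[0,\infty)}e^{-rt}\tilde P_t\,dC_t-\frac12\int_{[0,\infty)}e^{-rt}C_t^2\,dN_t\right] \tag{1.1}
$$

over increasing $\Lambda$-measurable controls $C$ starting at $c_0$. Here $N$ is a Poisson process with intensity $\lambda$, and the reward $\tilde P$ is a compound Poisson process driven by $N$. Their sensor reports every jump of absolute size at least $\eta$. They compute the optimal controls, prove convergence to the optional solution as the probability of missing a jump vanishes, and study the value $v(\Lambda)$ numerically as a function of $\eta$.

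We investigate how much more economical a sensor can be. Let $\Gamma:=v(\mathcal O)-v(\mathcal P)$ be the value of a perfect sensor. If $\Gamma>0$, let $n(\phi)$ be the least total number of warnings with which some Meyer-σ-field achieves $v(\Lambda)-v(\mathcal P)\ge\phi\Gamma$. We allow rewards $\tilde P_t=X_{N_t}$ for any sequence $X$ that is independent of $N$ and satisfies a second moment condition. The natural benchmark is $\lambda/r$, the expected discounted number of jumps. Our main result, Theorem 3.1, shows that

$$
n(\phi)\le a\sqrt{\lambda/r}+K\log(c_0^2/\Gamma)
$$

for every $a>A(\phi)$, where $K$ depends only on $\phi$ and $a$, and

$$
A(\phi):=\begin{cases}\dfrac{3\pi}{16}\,\phi, & 0<\phi\le\frac13,\\[3mm]
\dfrac{3\phi}{8}\arcsin\dfrac1{\sqrt{3\phi}}-\dfrac{\sqrt{3\phi-1}}8+\dfrac{\arccos\sqrt{3(1-\phi)/2}}{\sqrt{12(1-\phi)}}, & \frac13<\phi<1.\end{cases} \tag{1.2}
$$

The theorem also shows that $A(\phi)$ is best possible in this class for every $\phi$, and that the logarithmic term is needed. Thus, when $\lambda/r\to\infty$ and $c_0^2/\Gamma$ stays bounded, a sensor may miss almost all jumps and still be almost perfect.

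Theorem 4.1 returns to compound Poisson rewards. For every bounded jump law with nonnegative mean, there are initial data for which order $\sqrt{\lambda/r}$ warnings are necessary. If the mean is zero, a threshold sensor for the same data has to report a fixed positive fraction of all jumps. In this case the sensors of Bank and Besslich (2020) can be improved quadratically, and no further.

Later work with Meyer-σ-fields and jump signals also takes the signal as given (e.g. Bank and Besslich (2021), Bank and Körber (2022), Bank and Sedrakjan (2025), Abbas-Turki, Dro and Kharroubi (2026)). Among these, Bank and Körber (2022) are closest to our question: they compare quality and quantity of signals numerically, within a parametric family for Merton's problem. Limited observation rights and event-triggered sampling are studied by Bayraktar and Kravitz (2015) and Åström and Bernhardsson (2002), and Gu and Zhang (2026) optimize over filtrations. In our problem the filtration is fixed, and only the information at the instant of a jump is rationed. We know of no earlier bound on the total number of warnings that applies to all Meyer-σ-fields.

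Our proofs use three established ideas. The first is the decomposition of a monotone control problem into stopping problems (Karatzas and Shreve (1984), Baldursson and Karatzas (1997)). The second is the division of a stopping reward by a martingale (Beibel and Lerche (1997)). The third is the cube-root rule for approximating a given convex curve by tangents (McClure and Vitale (1975); see Baêta (2025) for convex functions). They lead us to a minimax problem about covering a prescribed share of the strip between a convex graph and a stretched copy of it. The solution of that problem is (1.2).

Section 2 defines the number of warnings of a Meyer-σ-field and relates warnings to tangents. Section 3 proves the square-root law with its sharp constant. Section 4 treats compound Poisson rewards. Appendix A contains two elementary calculations.

## 2. Sensors with a limited number of warnings

For $\lambda,r>0$ we write

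$$
M:=\frac\lambda r,\qquad \beta:=\frac M{M+1},\qquad \varepsilon:=1-\beta=\frac1{M+1}.
$$

Let $N$ be a Poisson process with intensity $\lambda$ and jump times $T_1<T_2<\dots$, and put $T_0:=0$, $T_\infty:=\infty$. Then $\mathbb E[e^{-rT_j}]=\beta^j$. The following assumption is in force throughout.

**Assumption 2.1.** *The sequence $X=(X_j)_{j\ge0}$ is independent of $N$, starts at a constant $X_0=\tilde p$, and satisfies $\sum_j\beta^j\mathbb E[X_j^2]<\infty$.*

A *model* consists of $\lambda$, $r$, such a sequence $X$, and an initial position $c_0\in\mathbb R$. We set $\tilde P_t:=X_{N_t}$ and $P_t:=e^{-rt}\tilde P_t$. Since $\sum_je^{-rT_j}|X_j|$ is integrable, so is $\sup_t|P_t|$, and $P_t\to0$ almost surely. Discounted quantities are understood to vanish at time $\infty$.

Let $\mathcal F$ be the augmented filtration of $(N,\tilde P)$, with predictable and optional σ-fields $\mathcal P$ and $\mathcal O$. Put $\mathcal G_j:=\sigma(X_0,\dots,X_j)$. We will repeatedly use that, for a nonnegative $\mathcal G$-adapted sequence $\Xi$,

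$$
\beta\,\mathbb E[\Xi_{j+1}\mid\mathcal G_j]\le\Xi_j\ \text{ for all } j\quad\Longrightarrow\quad e^{-rt}\Xi_{N_t}\text{ is an $\mathcal F$-supermartingale}. \tag{2.1}
$$

Indeed, independence gives $\mathbb E[\Xi_{N_t}\mid\mathcal F_s]\le\Xi_{N_s}\mathbb E[\beta^{-N_{t-s}}]=\Xi_{N_s}e^{r(t-s)}$. If equality holds on the left of (2.1), we obtain a martingale.

**Definition 2.2** (following Lenglart (1980)). *A* sensor *is a σ-field $\Lambda$ on $\Omega\times[0,\infty)$ which is generated by càdlàg processes and satisfies $\mathcal P\subset\Lambda\subset\mathcal O$. The set $\mathcal S^\Lambda$ of $\Lambda$-stopping times consists of the random times $S$ with $[\![S,\infty[\![\ \in\Lambda$.*

By Lenglart (1980), Theorem 5, sensors are exactly the complete Meyer-σ-fields between $\mathcal P$ and $\mathcal O$. We let $v(\Lambda)$ be the supremum of (1.1) over bounded, increasing, càdlàg, $\Lambda$-measurable $C$ with $C_{0-}=c_0$. The unbounded and the làdlàg controls of Bank and Besslich (2020) give the same value, by their Propositions 3.6 and 3.7.

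**Definition 2.3** (Number of warnings). *For a sensor $\Lambda$ and $j\ge1$, let $E_j^\Lambda\in\mathcal F_{T_j}$ be the essential union of the events $\{S=T_j\}$, $S\in\mathcal S^\Lambda$. The sensor* issues at most $n$ warnings *if*

$$
\sum_{j\ge1}1_{E_j^\Lambda}\le n\quad\text{almost surely}.
$$

*Suppose that $\Gamma:=v(\mathcal O)-v(\mathcal P)>0$. The sensor* secures the share *$\phi\in(0,1)$ if $v(\Lambda)-v(\mathcal P)\ge\phi\Gamma$. We denote by $n(\phi)$ the least $n$ for which some sensor with at most $n$ warnings does so.*

**Remark 2.4.** The event $E^\Lambda_j$ is the one on which $T_j$ is $\Lambda$-accessible. For the threshold sensor $\Lambda^\eta$ it is $\{|\Delta\tilde P_{T_j}|\ge\eta\}$; see Bank and Besslich (2020), Section 2 and Lemma 4.1. Our definition restricts neither the dependence of a warning on the past nor what it reveals about the jump. All jumps are observed once they have occurred.

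For a stopping time $S$ and $k\in\mathbb R$, define

$$
J_S(k):=\mathbb E\big[e^{-rS}\big(\tilde P_S+k(M+\Delta N_S)\big)\big],\qquad u^\Lambda(k):=\sup_{S\in\mathcal S^\Lambda}J_S(k)\ge0 .
$$

Thus $J_S(k)$ is the marginal value of raising the position past the level $-k$ at time $S$. The term $k\Delta N_S$ is the benefit of doing so ahead of a risk assessment.

**Lemma 2.5.** *For every sensor $\Lambda$,*

$$
v(\Lambda)=-\frac M2c_0^2+\int_{-\infty}^{-c_0}u^\Lambda(k)\,dk<\infty .
$$

*Proof.* Let $C\le\bar c$ be a control and put $S_c:=\inf\{t:C_t\ge c\}$ for $c>c_0$. Right-continuity gives $[\![S_c,\infty[\![\ =\{C\ge c\}\in\Lambda$. Moreover,

$$
\int P\,dC=\int_{c_0}^{\bar c}P_{S_c}\,dc,\qquad \frac12C_t^2-\frac12c_0^2=\int_{c_0}^{\bar c}c\,1_{\{S_c\le t\}}\,dc. \tag{2.2}
$$

Since $\mathbb E[\int_{[S,\infty)}e^{-rt}dN_t\mid\mathcal F_S]=e^{-rS}(M+\Delta N_S)$, Fubini's theorem yields

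$$
V(C)=-\frac M2c_0^2+\int_{c_0}^{\bar c}J_{S_c}(-c)\,dc. \tag{2.3}
$$

This proves "$\le$".

Conversely, let $c\mapsto S_c\in\mathcal S^\Lambda$ be a step function on $(c_0,\bar c]$. Then $C_t:=c_0+\int_{c_0}^{\bar c}1_{\{S_c\le t\}}dc$ is a control, and the first identity in (2.2) holds. The second holds with "$\le$", because an initial interval minimizes $\int c\,dc$ among subsets of $(c_0,\bar c]$ of given measure. Hence (2.3) holds with "$\ge$". All $J_S$ are $(M+1)$-Lipschitz, so $J_{S_c}(-c)$ can be made uniformly close to $u^\Lambda(-c)$. Now let $\bar c\to\infty$.

Finally, for $k\le0$ we have $u^\Lambda(k)\le\sum_j\beta^j\mathbb E[(X_j+Mk)^+]$. This bound is integrable over $(-\infty,0)$ by Assumption 2.1. ∎

For $\mathcal G$-stopping times $\sigma$ with values in $\{1,2,\dots,\infty\}$, put

$$
\ell_\sigma(k):=\mathbb E\big[\beta^\sigma(X_\sigma+(M+1)k)\big]=J_{T_\sigma}(k),\qquad u:=\sup_\sigma\ell_\sigma .
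$$

The function $u$ is convex on $\mathbb R$, with slopes in $[0,M]$. Together with $g_0(k):=J_0(k)=\tilde p+Mk$, it describes both extreme sensors.

**Lemma 2.6.** *For $k\le0$ we have $u^{\mathcal O}(k)=u^{\mathcal P}(k)$. For $k\ge0$,*

$$
u^{\mathcal O}(k)=g_0(k)\vee u(k),\qquad u^{\mathcal P}(k)=g_0(k)\vee u(\beta k).
$$

*Proof.* For any stopping time $S$, the times $S+1/m$ are predictable, and $N$ does not jump at predictable times. Hence $J_{S+1/m}(k)\to\mathbb E[e^{-rS}(\tilde P_S+Mk)]$. This proves the first claim. Since $(M+1)\beta=M$, the times $0$, $T_\sigma$ and $T_\sigma+1/m$ also give "$\ge$" in the two formulas.

For "$\le$", fix $y\in\mathbb R$ and consider the Snell envelope

$$
\Xi_j:=\operatorname*{ess\,sup}_{\sigma\ge j}\mathbb E[\beta^{\sigma-j}(X_\sigma+y)\mid\mathcal G_j]\ge(X_j+y)^+,\qquad j\ge1.
$$

Put $\Xi_0:=g_0(k)\vee\beta\mathbb E[\Xi_1]=g_0(k)\vee u(y/(M+1))$. By (2.1), $e^{-rt}\Xi_{N_t}$ is a nonnegative supermartingale. For $y=(M+1)k$ it dominates the reward in $J_S(k)$ at all stopping times. For $y=Mk$ it does so at all predictable times. Optional stopping completes the proof. ∎

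Sensors are therefore worthless when $c_0\ge0$. From now on let $D:=-c_0>0$. Then

$$
v(\Lambda)-v(\mathcal P)=\int_0^D(u^\Lambda-u^{\mathcal P})\,dk,\qquad 0\le u^{\mathcal O}(k)-u^{\mathcal P}(k)\le k,\qquad\Gamma\le\frac{D^2}2. \tag{2.4}
$$

By a *tangent* of a convex function we mean a supporting line whose slope is the left or right derivative at the point of contact. The next result shows that each tangent of $u$ costs at most one warning.

**Proposition 2.7.** *Let $\bar\ell$ be the maximum of $n$ tangents of $u$, and let $\delta>0$. There is a sensor $\Lambda$ with at most $n$ warnings such that*

$$
v(\mathcal O)-v(\Lambda)\le\int_0^D\big(u^{\mathcal O}-(u^{\mathcal P}\vee\bar\ell)\big)\,dk+\delta .
$$

*Proof.* Fix a point $y$. For $s>0$ choose $\sigma$ with $\ell_\sigma(y+s)\ge u(y+s)-s^2$. Since $\ell_\sigma\le u$, its slope lies between

$$
\frac{u(y+s)-u(y)}s-s\qquad\text{and}\qquad\frac{u(y+2s)-u(y+s)}s+s.
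$$

As $s\downarrow0$, the lines $\ell_\sigma$ thus converge to the right tangent at $y$. Left tangents are treated symmetrically. We can therefore choose $\ell_{\sigma_1},\dots,\ell_{\sigma_n}$ within $\delta/D$ of the given tangents on $[0,D]$.

Let $\Lambda$ be generated by $\mathcal P$ and the sets $[\![T_{\sigma_i},\infty[\![$, $i\le n$. This is a sensor with $u^\Lambda\ge u^{\mathcal P}\vee\max_i\ell_{\sigma_i}$, so the estimate follows from (2.4).

To count warnings, note that every set in $\Lambda$ agrees with a predictable set outside the graphs of the $T_{\sigma_i}$, because the generators do. Apply this to the graph of some $S\in\mathcal S^\Lambda$. The resulting predictable set $H$ has finite sections, so $\mathbb E\int1_H\,dN=\lambda\,\mathbb E\int1_H\,dt=0$. Hence, almost surely, $S=T_j$ implies $j\in\{\sigma_1,\dots,\sigma_n\}$. ∎

For the converse we need an estimate that covers every sensor.

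**Proposition 2.8.** *Let $\Xi>0$ be $\mathcal G$-adapted with $\Xi_0=1$ and $\beta\mathbb E[\Xi_{j+1}\mid\mathcal G_j]=\Xi_j$. Define the random lines*

$$
H_j(k):=\frac{X_j+(M+1)k}{\Xi_j},\qquad j\ge0.
$$

*Let $\psi$ be a deterministic continuous function with $H_j(\beta k)\le\psi(k)$ for all $j\ge0$ and $k\in[0,D]$. Then $u^{\mathcal P}\le\psi$ on $[0,D]$. If $G$ is a constant such that, almost surely,*

$$
\int_0^D\max_{j\in\mathcal J}(H_j-\psi)^+\,dk\le G\qquad\text{for all }\mathcal J\subset\{1,2,\dots\}\text{ with }|\mathcal J|\le n,
$$

*then $\int_0^D(u^\Lambda-\psi)\,dk\le G$ for every sensor $\Lambda$ with at most $n$ warnings. Here an empty maximum is zero.*

*Proof.* By (2.1), $Z_t:=e^{-rt}\Xi_{N_t}$ is a martingale. The reward in $J_S(k)$ equals $Z_SH_{N_S}(k)$ if $\Delta N_S=1$, and $Z_SH_{N_S}(\beta k)$ otherwise. Define

$$
G_t(k):=\max_{1\le j\le N_t}1_{E_j^\Lambda}\,(H_j(k)-\psi(k))^+ .
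$$

This process is adapted and increasing in $t$. For $S\in\mathcal S^\Lambda$, optional stopping gives

$$
J_{S\wedge t}(k)\le\mathbb E\big[Z_{S\wedge t}\big(\psi(k)+G_{S\wedge t}(k)\big)\big]\le\psi(k)+\mathbb E[Z_tG_t(k)].
$$

The last expectation increases in $t$, and $J_{S\wedge t}(k)\to J_S(k)$ by dominated convergence. Hence

$$
u^\Lambda(k)-\psi(k)\le\lim_{t\to\infty}\mathbb E[Z_tG_t(k)].
$$

For $\Lambda=\mathcal P$ the right-hand side vanishes. For a sensor with at most $n$ warnings we have $\int_0^DG_t(k)\,dk\le G$. Monotone convergence and $\mathbb E[Z_t]=1$ then give the claim. ∎

## 3. The square-root law and its sharp constant

We can now state the main result. The function $A$ is the continuous function defined in (1.2).

**Theorem 3.1** (Square-root law). *Let $\phi\in(0,1)$, and consider models satisfying Assumption 2.1.*

*(i) For every $a>A(\phi)$ there is $K=K(\phi,a)$ such that every model with $\Gamma>0$ satisfies*

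$$
n(\phi)\le a\sqrt M+K\log(c_0^2/\Gamma).
$$

*(ii) For every $a<A(\phi)$ there is $\gamma>0$ such that, for all sufficiently large $M$, some model satisfies*

$$
\Gamma\ge\gamma c_0^2\qquad\text{and}\qquad n(\phi)\ge a\sqrt M.
$$

*Its sequence $X$ can be chosen deterministic, bounded and nondecreasing.*

*(iii) For every $M\ge1$ there are models with $c_0=-1$ and arbitrarily small $\Gamma>0$ in which*

$$
n(\phi)\ge\frac\phi{12}\log(c_0^2/\Gamma).
$$

**Remark 3.2.** The following heuristic explains the theorem and guides its proof. If we ignore $g_0$, then $\Gamma$ is the area between the graphs of $u(k)$ and $u(\beta k)$. This strip has height about $\varepsilon ku'(k)$. A tangent leaves a smooth graph quadratically, so it stays in the strip over a length of order $\sqrt\varepsilon$.

To find the constant, take $D=1$. Near $k$, cover a fraction $\chi(k)$ of the axis by cells of length $\sqrt\varepsilon\,h(k)$, with one tangent per cell. This takes $\varepsilon^{-1/2}\int\chi/h$ tangents. The area gained is linear in $u$, so it suffices to test $u(k)=(k-x)^+$. We are led to minimize $\int_0^1\chi/h$ subject to $0\le\chi\le1$ and

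$$
\frac{\chi(x)h(x)^2}{24}\le\int_x^1(\chi(k)-\phi)\,k\,dk\qquad\text{for all }x.
$$

The constraint $\chi\le1$ becomes active at $\phi=1/3$, which accounts for the two regimes in (1.2).

We begin the proof with the functions that solve this problem and its dual. For $\phi\le1/3$ let $k_*:=\kappa:=1$. For $\phi>1/3$ let $k_*:=\sqrt{3(1-\phi)/2}$ and $\kappa:=3\phi k_*^4$. On $(0,1)$ define

$$
(\chi(k),h(k)):=\begin{cases}\left(\dfrac{3\phi k^4}\kappa,\ \dfrac{2\sqrt{\kappa-k^4}}k\right),&k<k_*,\\[3mm] \left(1,\ \sqrt{8k_*^2(1-k^2)}\right),&k\ge k_*,\end{cases}
\qquad F(k):=\frac3{4\sqrt\kappa}+\int_0^k\frac{12}{h(s)^3}\,ds. \tag{3.1}
$$

The pair $(\chi,h)$ will determine our sensor, and $F$ will determine the least favorable reward.

**Lemma 3.3.** *The functions $\chi$ and $h$ are continuous and positive, and $\chi\le1$. The function $F$ is positive, strictly increasing, continuously differentiable and integrable on $[0,1)$. Furthermore,*

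$$
\frac{\chi(x)h(x)^2}{24}=\int_x^1(\chi-\phi)\,k\,dk,\qquad\int_0^1\frac\chi h\,dk=A(\phi), \tag{3.2}
$$

$$
kF(k)\ge\frac3{2h(k)},\qquad\phi\int_0^1kF\,dk-\int_0^1\Big(kF-\frac3{2h}\Big)dk=A(\phi). \tag{3.3}
$$

These formulas are verified in Appendix A.

### 3.1. Construction of the sensor

The cells of Remark 3.2 have to work for every convex function, however irregular. We achieve this by shifting them randomly on an auxiliary probability space. For an open set $U$, write $d_U(x):=\operatorname{dist}(x,\mathbb R\setminus U)$.

**Lemma 3.4.** *For $a>A(\phi)$ there is $K_1=K_1(\phi,a)$ with the following property. For every $\varepsilon\in(0,1)$ there is a random union $U\subset(0,1)$ of at most $a/\sqrt\varepsilon+K_1$ disjoint open intervals such that*

$$
\frac1{2\varepsilon}\mathbb E[d_U(x)^2]\le\int_x^1\big(\mathbb P(k\in U)-\phi\big)\,k\,dk,\qquad x\in[0,1]. \tag{3.4}
$$

*Proof.* Choose $\phi'\in(\phi,1)$ with $A(\phi')<a$, and let $\chi,h$ be the functions (3.1) for $\phi'$. Fix $\delta\in(0,1/2)$ so small that

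$$
A(\phi')+2\sqrt{\delta/(1-\phi)}<a,\qquad\delta^2<(\phi'-\phi)(1-\delta^2).
$$

*The interval $[1-\delta,1]$.* Put $m:=\lceil2\sqrt{\delta/((1-\phi)\varepsilon)}\,\rceil$. Let $U$ contain this whole interval except for the points $1-\delta(i/m)^2$, $0\le i\le m$. For $x=1-\delta s^2$ with $s\in[0,1]$, the choice $i=\lfloor sm\rfloor$ shows that $d_U(x)\le2\delta s/m$. Hence

$$
\frac{d_U(x)^2}{2\varepsilon}\le\frac{2\delta(1-x)}{\varepsilon m^2}\le(1-\phi)\frac{1-x^2}2,
$$

which is (3.4) for $x\ge1-\delta$.

*The interval $[0,1-\delta)$.* Let $\chi_\delta$ be $0$ on $[0,\delta]$, equal to $\chi$ on $(\delta,1-\delta)$, and $1$ afterwards. Consider

$$
\int_x^1(\chi_\delta-\phi)\,k\,dk-\frac{\chi(x)h(x)^2}{24}1_{\{x>\delta\}}. \tag{3.5}
$$

By (3.2), this is at least $(\phi'-\phi)\delta/2$ for $\delta<x<1-\delta$. For $x\le\delta$ it is at least $((\phi'-\phi)(1-\delta^2)-\delta^2)/2$. Both bounds are positive.

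We can therefore replace $\chi,h$ on $(\delta,1-\delta)$ by uniformly close step functions $\bar\chi\in(0,1]$ and $\bar h>0$ such that (3.5) stays positive and $\int_\delta^{1-\delta}\bar\chi/\bar h\le A(\phi')$. This choice does not depend on $\varepsilon$.

Let $\xi$ be uniform on $[0,1]$. On each open interval $I$ of the underlying partition, set

$$
U\cap I:=I\cap\bigcup_{i\in\mathbb Z}\sqrt\varepsilon\,\bar h\left(\frac{i+\xi}{\bar\chi}+(0,1)\right).
$$

The partition points and $[0,\delta]$ are left outside $U$. For $x\in I$ we have $\mathbb P(x\in U)=\bar\chi$. We also have $\mathbb E[d_U(x)^2]\le\varepsilon\bar\chi\bar h^2/12$, since cutting a cell at the boundary of $I$ only decreases $d_U$. This proves (3.4) for $x<1-\delta$.

Each $I$ contributes at most $|I|\bar\chi/(\sqrt\varepsilon\,\bar h)+2$ intervals. Adding the $m$ intervals in $[1-\delta,1]$ gives the stated count. ∎

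**Proposition 3.5.** *Let $a>A(\phi)$ and $d>0$. Every nondecreasing convex function $u$ on $\mathbb R$ admits a family of at most $a/\sqrt\varepsilon+K_1$ tangents whose maximum $\bar\ell$ satisfies*

$$
\int_0^d\big(u(k)-\max\{u(\beta k),\bar\ell(k)\}\big)\,dk\le(1-\phi)\,\varepsilon\int_0^dk\,u'(k)\,dk. \tag{3.6}
$$

*Proof.* By scaling, assume $d=1$. On $[0,1]$ write

$$
u(k)=u(0)+\int_{[0,1)}(k-x)^+\mu(dx)
$$

with a finite measure $\mu$. The right derivative is then $u'(k)=\mu([0,k])$ for $k<1$.

For each interval $I=(s,t)$ of the set $U$ from Lemma 3.4, take the right tangent $\ell$ at its midpoint $y$. Then

$$
u(k)-\ell(k)=\int_{[0,y]}(x-k)^+\mu(dx)+\int_{(y,1)}(k-x)^+\mu(dx),
$$

and so $\int_I(u-\ell)\,dk=\frac12\int_Id_U^2\,d\mu$. Outside $U$ we use $u(k)-u(\beta k)\le\varepsilon ku'(k)$. The left-hand side of (3.6) is therefore at most

$$
\int_{[0,1)}\left(\varepsilon\int_{(x,1)\setminus U}k\,dk+\frac12d_U(x)^2\right)\mu(dx).
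$$

By (3.4), the expectation of this quantity is at most

$$
(1-\phi)\,\varepsilon\int_{[0,1)}\int_x^1k\,dk\,\mu(dx)=(1-\phi)\,\varepsilon\int_0^1ku'(k)\,dk.
$$

Hence some realization of $U$ gives (3.6). ∎

Near the right end of the strip, $\varepsilon ku'(k)$ may greatly overestimate its height. There we use a cruder approximation, proved in Appendix A.

**Lemma 3.6.** *Let $g$ be convex on $\mathbb R$ with slopes in $[-M,M]$, and nonnegative and monotone on a compact interval $I$. For $\delta\in(0,1)$ and $s>0$, there is a family of at most $2+\delta^{-1}\log^+(M/s)$ tangents of $g$ whose maximum $\bar\ell$ satisfies $g-\bar\ell\le\delta g+s|I|$ on $I$.*

**Proof of Theorem 3.1 (i).** Choose $\phi'\in(\phi,1)$ and $a'$ with $A(\phi')<a'<a$. Put $\delta:=(\phi'-\phi)/4$ and $s:=\delta\Gamma/D^2$.

The functions $g_0-u$ and $g_0-u(\beta\,\cdot)$ are nondecreasing. By Lemma 2.6 there are thus $0\le d_0\le d_1\le D$ such that

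$$
(u^{\mathcal O}(k),u^{\mathcal P}(k))=\begin{cases}(u(k),u(\beta k)),&0<k<d_0,\\(u(k),g_0(k)),&d_0<k<d_1,\\(g_0(k),g_0(k)),&d_1<k<D.\end{cases}
$$

Write $\Gamma=\Gamma_0+\Gamma_1$ for the contributions of the first two ranges. We select tangents of $u$ on three intervals, omitting any of length zero, and estimate the integral in Proposition 2.7 on each.

On $[0,\beta d_0]$ apply Proposition 3.5 with $\phi'$ and $a'$. Convexity gives $\varepsilon ku'(\beta k)\le u(k)-u(\beta k)$. So the contribution is at most

$$
(1-\phi')\,\varepsilon\beta^2\int_0^{d_0}ku'(\beta k)\,dk\le(1-\phi')\Gamma_0.
$$

On $[\beta d_0,d_0]$ apply Lemma 3.6 to $g=u-u(\beta d_0)$. Here $0\le g(k)\le u(k)-u(\beta k)$, so the contribution is at most $\delta\Gamma_0+sD^2$.

On $[d_0,d_1]$ apply Lemma 3.6 to the nonincreasing function $g=u-g_0$. The contribution is at most $\delta\Gamma_1+sD^2$.

The sum of these bounds is at most $(1-\phi'+3\delta)\Gamma<(1-\phi)\Gamma$. By Proposition 2.7,

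$$
n(\phi)\le a'\sqrt{M+1}+K_1(\phi',a')+4+\frac2\delta\log^+\frac{MD^2}{\delta\Gamma}.
$$

The expression $a'\sqrt{M+1}+(2/\delta)\log^+M-a\sqrt M$ is bounded above in $M$. Also, $\log(D^2/\Gamma)\ge\log2$ by (2.4). This proves (i). ∎

### 3.2. Lower bounds for all sensors

Both constructions in this section use deterministic sequences $X$. We apply Proposition 2.8 with $\Xi_j=\beta^{-j}$, so that $H_j(k)=\beta^j(X_j+(M+1)k)$. Lemma 2.6 gives

$$
u^{\mathcal P}(k)\ge\sup_{j\ge0}H_j(\beta k),\qquad u^{\mathcal O}(k)\ge\sup_{j\ge1}H_j(k). \tag{3.7}
$$

**Proof of Theorem 3.1 (ii).** Fix $D\in(0,1)$ and take $F$ from (3.1). On $[0,D]$ set

$$
\bar u(k):=\frac{M+1}{F(D)}\int_0^kF(s)\,ds,\qquad\psi(k):=\bar u(\beta k).
$$

Define the rewards by

$$
X_j:=\min_{0\le k\le D}\big(\beta^{-j}\bar u(k)-(M+1)k\big),\qquad j\ge0.
$$

They are nondecreasing and lie in $[-(M+1)D,0]$. The line $H_j$ is the highest line of slope $(M+1)\beta^j$ below $\bar u$ on $[0,D]$. In particular, $\psi$ satisfies the hypothesis of Proposition 2.8.

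*The value of the perfect sensor.* Given $k\in[0,D]$, choose $j\ge0$ with $\beta^{j+1}<F(k)/F(D)\le\beta^j$. Then $H_j$ touches $\bar u$ at the point $y\in[k,D]$ with $F(y)=\beta^jF(D)$. Since $F(y)-F(k)\le\varepsilon F(D)$,

$$
0\le\bar u(k)-H_j(k)\le(y-k)\big(\bar u'(y)-\bar u'(k)\big)\le y-k.
$$

The inverse of $F$ is uniformly continuous on $[F(0),F(D)]$, so $y-k\to0$ uniformly as $M\to\infty$. By (3.7) and Proposition 2.8, $\psi-u^{\mathcal P}\to0$ uniformly on $[0,D]$.

For fixed $k<D$ the chosen index is eventually at least $1$. As $u^{\mathcal O}\le\bar u$ by Lemma 2.6, we also get $\bar u(k)-u^{\mathcal O}(k)\to0$. Moreover, $\bar u(k)-\psi(k)\to kF(k)/F(D)$. Dominated convergence and (2.4) yield

$$
F(D)\,\Gamma\longrightarrow\int_0^DkF\,dk>0. \tag{3.8}
$$

*The value of $n$ warnings.* Divide $[0,D]$ into $m$ equal pieces. Let $f_m$ be the step function that equals the minimum of $F'$ on each piece.

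Consider at most $n$ of the lines $H_j$. Since $\psi$ is convex, the set where their maximum exceeds $\psi$ splits into at most $n$ intervals, on each of which a single line is maximal. Cutting at the division points leaves at most $n+m$ intervals.

Let $I$ be one of them, with length $t$ and maximal line $H_j$. Taylor's formula for the nonnegative function $\bar u-H_j$ at the midpoint of $I$ gives

$$
F(D)\int_I(\bar u-H_j)\,dk\ge\frac{f_mt^3}{24\varepsilon}.
$$

By convexity, $F(D)(\bar u(k)-\psi(k))\le kF(k)$. The inequality of arithmetic and geometric means gives

$$
\frac{f_mt^3}{24\varepsilon}+\frac{\sqrt\varepsilon}2+\frac{\sqrt\varepsilon}2\ge\frac32\Big(\frac{f_m}{12}\Big)^{1/3}t.
$$

These three estimates imply

$$
F(D)\int_I(H_j-\psi)\,dk\le\sqrt\varepsilon+\int_I\Big(kF-\frac32\Big(\frac{f_m}{12}\Big)^{1/3}\Big)dk.
$$

Sum over $I$ and apply Proposition 2.8. Every sensor with at most $n$ warnings then satisfies

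$$
F(D)\big(v(\Lambda)-v(\mathcal P)\big)\le(n+m)\sqrt\varepsilon+\int_0^D\Big(kF-\frac32\Big(\frac{f_m}{12}\Big)^{1/3}\Big)^+dk+o(1).
$$

The term $o(1)$ is $F(D)\int_0^D(\psi-u^{\mathcal P})\,dk$, which depends on neither $n$ nor $\Lambda$.

*Conclusion.* Take $n=n(\phi)$ and use (3.8). Let first $M\to\infty$ and then $m\to\infty$. Since $(F'/12)^{1/3}=1/h$, the inequality in (3.3) gives

$$
\liminf_{M\to\infty}\frac{n(\phi)}{\sqrt M}\ge\phi\int_0^DkF\,dk-\int_0^D\Big(kF-\frac3{2h}\Big)dk.
$$

By the identity in (3.3), the right-hand side tends to $A(\phi)$ as $D\uparrow1$. Fix $D$ for which it exceeds $a$. The constant $\gamma$ is supplied by (3.8). ∎

**Proof of Theorem 3.1 (iii).** Since $\beta\ge1/2$, there is an integer $l\ge1$ with $\varrho:=\beta^l\in[1/8,1/4]$. Given $m\ge1$, put

$$
\delta_{il}:=\varepsilon\varrho^{(m-i)/2},\qquad i=1,\dots,m,
$$

and $\delta_j:=0$ for all other $j\ge0$. Take $D=1$ and $X_j:=-(M+1)(1-\delta_j)$. Then

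$$
H_j(k)=(M+1)\beta^j(k-1+\delta_j).
$$

As $\delta_j\le\varepsilon$, we can use $\psi=0$ in Proposition 2.8. On $[0,1]$ we thus have $u^{\mathcal P}=0$ and, by Lemma 2.6, $u^{\mathcal O}=\max_{i\le m}H_{il}^+$.

Each $H_{il}^+$ has integral $\alpha:=\varepsilon\varrho^m/2$ over $[0,1]$, and all other $H_j^+$ vanish there. By Proposition 2.8, $n$ warnings are worth at most $n\alpha$.

The intervals $(1-\delta_{il},1-\delta_{il}/2)$ are disjoint, and $H_{il}$ has integral $\alpha/4$ over the $i$th of them. Hence $m\alpha/4\le\Gamma\le m\alpha$ and $n(\phi)\ge\phi m/4$.

As $m\to\infty$ we have $\Gamma\to0$. For large $m$,

$$
\log(1/\Gamma)\le\log(2/\varepsilon)+m\log8\le3m,
$$

which proves the claim. ∎

## 4. Warnings in a compound Poisson setting

The rewards in Section 3.2 were designed to be unfavorable. We now show that the square-root order also occurs in the setting of Bank and Besslich (2020), Section 4. Let

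$$
X_j=\tilde p+Y_1+\dots+Y_j,
$$

where the $Y_i$ are i.i.d., independent of $N$, and satisfy $\mathbb P(Y_1=0)=0$. Their law is kept fixed as $M\to\infty$.

**Theorem 4.1** (Best sensors and threshold sensors). *Suppose that $Y_1$ is bounded and $\mathbb E[Y_1]\ge0$, and let $\phi\in(0,1)$. One can choose $c_0<0$ and $\tilde p$, depending on $M$, such that $\Gamma/c_0^2$ is bounded away from zero for large $M$ and the following hold.*

*(i) We have*

$$
0<\liminf_{M\to\infty}\frac{n(\phi)}{\sqrt M}\le\limsup_{M\to\infty}\frac{n(\phi)}{\sqrt M}\le A(\phi).
$$

*(ii) If $\mathbb E[Y_1]=0$, there is $q>0$ such that, for all large $M$, no sensor with*

$$
\mathbb P(E_j^\Lambda\mid\mathcal F_{T_{j-1}})\le q\qquad\text{for all }j\ge1 \tag{4.1}
$$

*secures the share $\phi$. In particular, a threshold sensor $\Lambda^\eta$ securing this share has $\mathbb P(|Y_1|\ge\eta)>q$. On average it issues more than $qM$ warnings by time $1/r$.*

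Multiplying $X$ and $c_0$ by a positive constant multiplies all values by its square. In the proof we may therefore assume $|Y_1|\le1$. All estimates below are for sufficiently large $M$.

### 4.1. Arbitrary sensors

**Proof of Theorem 4.1 (i).** Let $\theta>0$ solve $\mathbb E[e^{\theta Y_1}]=1+1/M=1/\beta$. Then $\theta\to0$ as $M\to\infty$. From

$$
z^2/3\le e^z-1-z\le z^2,\qquad|z|\le1, \tag{4.2}
$$

we obtain $\theta^2M\le3/\mathbb E[Y_1^2]$. Choose

$$
B:=\frac{18}{\phi\,\mathbb E[Y_1^2]},\qquad D=-c_0:=\frac B{\theta M},\qquad\tilde p:=-MD .
$$

Then $\theta\le\phi D/6$ and $\theta D=B/M\to0$.

We apply Proposition 2.8 with $\Xi_j:=e^{\theta(X_j-\tilde p)}$. With $z:=\theta(X_j+(M+1)k)-1$, its lines satisfy

$$
H_j(k)=(1+z)e^{-z}\,\bar u(k)\le\bar u(k),\qquad\text{where }\ \bar u(k):=\theta^{-1}e^{\theta(M+1)k-B-1}.
$$

We may thus take $\psi(k):=\bar u(\beta k)$. Put

$$
w(k):=\theta\psi(k)=e^{\theta Mk-B-1},\qquad\Pi:=\int_0^Dw\,dk=\frac{1-e^{-B}}{eB}\,D.
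$$

For $k\in[0,D]$ let $\sigma$ be the first index $j$ with $X_j+(M+1)k\ge1/\theta$. Since $D<1/\theta$, we have $\sigma\ge1$. The martingale $\beta^j\Xi_j$ stopped at $\sigma$ is bounded and tends to zero on $\{\sigma=\infty\}$. Hence $\mathbb E[\beta^\sigma\Xi_\sigma]=1$.

At time $\sigma$ we have $0\le z\le\theta$, and so $(1+z)e^{-z}\ge1-\theta^2/2$. It follows that $u\ge(1-\theta^2/2)\bar u$ on $[0,D]$. Also, $\bar u=\psi e^{\theta k}\ge\psi+kw$. Together with Lemma 2.6 and $u^{\mathcal P}\le\psi$, this gives

$$
\psi-u^{\mathcal P}\le\frac\theta2w,\qquad u^{\mathcal O}-u^{\mathcal P}\ge\frac23kw-\frac\theta2w.
$$

As $w$ is increasing, $\int_0^Dkw\,dk\ge D\Pi/2$. Using $\theta\le\phi D/6$, we conclude that

$$
\Gamma\ge\frac{D\Pi}4=\frac{1-e^{-B}}{4eB}D^2,\qquad\int_0^D(\psi-u^{\mathcal P})\,dk\le\frac{\phi D\Pi}{12}\le\frac{\phi\Gamma}3. \tag{4.3}
$$

The upper bound in (i) now follows from Theorem 3.1 (i).

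For the lower bound, observe that on $[0,D]$

$$
H_j-\psi\le\psi\,(e^{\theta k}-1)\le2kw\le D,\qquad(H_j-\psi)''\le-f,\quad\text{where }\ f:=\frac{BMe^{-B-1}}D.
$$

If $H_j-\psi$ is nonnegative on an interval of length $t$, its value at the midpoint is at least $ft^2/8$. Thus $t\le\sqrt{8D/f}$, and

$$
\int_0^D(H_j-\psi)^+dk\le D^2\sqrt{\frac{8e^{B+1}}{BM}}.
$$

By Proposition 2.8 and (4.3),

$$
\phi\Gamma\le\frac{\phi\Gamma}3+n(\phi)\,D^2\sqrt{\frac{8e^{B+1}}{BM}}.
$$

Since $\Gamma/D^2$ is bounded away from zero, the lower bound follows. ∎

### 4.2. Sensors with a small warning probability

For centered jumps, a warning helps at a given inventory level only while the reward lies in a window of bounded width. A sensor satisfying (4.1) is unlikely to issue one before the reward has passed through that window.

**Proof of Theorem 4.1 (ii).** We keep the notation above and write $Z_t:=e^{-rt}\Xi_{N_t}$. Fix $k\in[0,D]$, and put $x_k:=1/\theta-Mk$ and $b:=\sqrt{3B}$. With $\zeta:=\theta(X_j-x_k)$ we have

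$$
H_j(k)=\psi(k)\,e^{-\zeta}(1+\zeta+\theta k).
$$

As the jumps are centered, (4.2) gives $1/M\le\theta^2$. Hence $\theta k\le B/M\le\theta^2b^2/3$. By (4.2) and monotonicity on either side of zero, $e^\zeta-1-\zeta\ge\theta^2b^2/3$ whenever $|\zeta|\ge\theta b$. Therefore

$$
H_j(k)\le\psi(k)\qquad\text{if }|X_j-x_k|\ge b. \tag{4.4}
$$

Define

$$
S^-:=\inf\{t:\tilde P_t\ge x_k-b-1\},\qquad S^+:=\inf\{t:\tilde P_t\ge x_k+b\}.
$$

These times are finite because a nondegenerate centered random walk is unbounded above. They are positive because $x_k-\tilde p\ge1/\theta>b+1$. Up to and including time $S^-$ we have $\tilde P<x_k-b$.

We first bound what can be obtained from $S^+$ on. Let

$$
\Phi(y):=\begin{cases}\theta^{-1}e^{\theta y-1},&y\le1/\theta,\\y,&y\ge1/\theta.\end{cases}
$$

Then $\Phi(y)\ge y$, and $\log\Phi$ is concave with derivative $\vartheta(y)\in(0,\theta]$. Consequently,

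$$
\beta\,\mathbb E[\Phi(y+Y_1)]\le\Phi(y)\,\beta\,\mathbb E[e^{\vartheta(y)Y_1}]\le\Phi(y).
$$

By (2.1), $e^{-rt}\Phi(\tilde P_t+(M+1)k)$ is a nonnegative supermartingale. It dominates the stopping reward. At $S^+$ it equals $Z_{S^+}H_{N_{S^+}}(k)$, which is at most $Z_{S^+}\psi(k)$ by (4.4).

Now let $S\in\mathcal S^\Lambda$. On $\{S\ge S^+\}$, the $\mathcal F_{S^+}$-conditional expectation of the reward is at most $Z_{S^+}\psi(k)$. On $\{S\le S^-\}$, the reward is at most $Z_S\psi(k)$ by (4.4). In between, it is at most $Z_S\psi(k)+ke^{-rS}\Delta N_S$. Since $\mathbb E[Z_{S\wedge S^+}]\le1$, we get

$$
J_S(k)\le\psi(k)+D\,\mathbb E\big[e^{-rS^-}1_W\big],\qquad W:=\bigcup_{j\ge1}\big(E_j^\Lambda\cap\{S^-<T_j<S^+\}\big). \tag{4.5}
$$

Choose $n_0$ so that

$$
\mathbb P\Big(\max_{i\le n_0}(Y_1+\dots+Y_i)<2b+1\Big)\le\frac\phi{32},
$$

and put $q:=\phi/(32n_0)$. Neither number depends on $M$ or $k$. On $W$, either one of the first $n_0$ jumps after $S^-$ is warned of, or $S^+$ is not reached within these jumps. Under (4.1) we thus have $\mathbb P(W\mid\mathcal F_{S^-})\le\phi/16$.

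Furthermore, $\mathbb E[Z_{S^-}]\le1$ implies $\mathbb E[e^{-rS^-}]\le w(k)e^{\theta(b+1)}\le2w(k)$. So (4.5) gives $u^\Lambda\le\psi+\phi Dw/8$. Integrating and using (4.3), we obtain

$$
v(\Lambda)-v(\mathcal P)\le\frac{\phi\Gamma}3+\frac{\phi D\Pi}8\le\frac56\,\phi\Gamma<\phi\Gamma.
$$

For $\Lambda^\eta$, the conditional probability in (4.1) equals $\mathbb P(|Y_1|\ge\eta)$ by Remark 2.4. The expected number of its warnings by time $1/r$ is $M\,\mathbb P(|Y_1|\ge\eta)$. ∎

### 4.3. Illustration

Formula (1.2) gives the following rounded values.

| $\phi$ | $1/3$ | $0.5$ | $0.75$ | $0.9$ | $0.99$ |
|---|---|---|---|---|---|
| $A(\phi)$ | $0.20$ | $0.30$ | $0.59$ | $1.13$ | $4.23$ |

Up to the share $1/3$, the worst-case cost is proportional to the share secured. At the other end, $A(\phi)\sim\pi/\sqrt{48(1-\phi)}$ as $\phi\uparrow1$.

For a concrete case, take jumps uniform on $[-1,1]$, the share $\phi=0.9$, and the initial data of Section 4.1. Once $\lambda/r$ is large enough, a sensor with at most $1.13\sqrt{\lambda/r}$ warnings over its entire lifetime secures this share. A threshold sensor that does equally well issues, on average, at least a constant times $\lambda/r$ warnings by time $1/r$.

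The constant $A(\phi)$ is sharp for the rewards of Assumption 2.1. For compound Poisson rewards, Theorem 4.1 identifies the order of $n(\phi)$ but not the best constant.

## Appendix A. Two calculations for the approximation by tangents

**Proof of Lemma 3.3.** For $\phi>1/3$ we have $3\phi-1=2(1-k_*^2)$. Hence both formulas in (3.1) give $\chi(k_*)=1$ and $h(k_*)^2=8k_*^2(1-k_*^2)$. The stated regularity follows for all $\phi$, with $F'(0)=0$ and $F(k)=O((1-k)^{-1/2})$ as $k\uparrow1$.

The function $Q:=\chi h^2/24$ is given by

$$
Q(k)=\frac\phi2k^2\Big(1-\frac{k^4}\kappa\Big)\quad\text{for }k<k_*,\qquad Q(k)=\frac{1-\phi}2(1-k^2)\quad\text{for }k\ge k_*.
$$

Thus $Q'=(\phi-\chi)k$ and $Q(0+)=Q(1-)=0$. This proves the first identity in (3.2).

For the second, substitute $s=k^2/\sqrt\kappa$ and put $z:=\min\{1,(3\phi)^{-1/2}\}$. Then

$$
\int_0^1\frac\chi h\,dk=\frac{3\phi}4\int_0^z\frac{s^2\,ds}{\sqrt{1-s^2}}+\frac{\arccos k_*}{\sqrt8\,k_*}=\frac{3\phi}8\Big(\arcsin z-z\sqrt{1-z^2}\Big)+\frac{\arccos k_*}{\sqrt8\,k_*}=A(\phi).
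$$

For $k<k_*$, integration gives $F(k)=\frac34(\kappa-k^4)^{-1/2}=3/(2kh(k))$. For $k>k_*$, with $c:=3/(2\sqrt8\,k_*)$, we have

$$
F'(k)=\frac{c\,k_*^{-2}}{(1-k^2)^{3/2}}\ge\frac{c\,(2-k^{-2})}{(1-k^2)^{3/2}}=\Big(\frac3{2kh(k)}\Big)'.
$$

This proves the inequality in (3.3), with equality wherever $\chi<1$.

Finally, $QF$ vanishes at both ends of $(0,1)$. Integration by parts gives

$$
\int_0^1(\chi-\phi)kF\,dk=\int_0^1QF'\,dk=\int_0^1\frac\chi{2h}\,dk=\frac{A(\phi)}2.
$$

Therefore

$$
\int_0^1\Big(kF-\frac3{2h}\Big)dk=\int_0^1\chi\Big(kF-\frac3{2h}\Big)dk=\phi\int_0^1kF\,dk-A(\phi).\qquad∎
$$

**Proof of Lemma 3.6.** By reflection, assume that $g$ is nondecreasing on $I=[y_0,y_*]$, and let $g'$ be its right derivative. Let $y_1$ be the first point of $[y_0,y_*)$ with $g'\ge s$. Given $y_i$ with $i\ge1$, let $y_{i+1}$ be the first point of $[y_0,y_*)$ with $(1-\delta)g'\ge g'(y_i)$. As soon as a required point does not exist, set it equal to $y_*$ and stop.

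For $i\ge1$ with $y_i<y_*$ we have

$$
M\ge g'(y_i)\ge s(1-\delta)^{-(i-1)}\ge se^{\delta(i-1)}.
$$

So there are at most $1+\delta^{-1}\log^+(M/s)$ such indices. Take the right tangents $\ell_i$ at these points, and the right tangent $\ell_0$ at $y_0$.

On $[y_0,y_1)$ we have $0\le g'<s$, whence $g-\ell_0\le s|I|$. On $[y_i,y_{i+1})$ with $i\ge1$ we have $g'-g'(y_i)\le\delta g'$, whence $g-\ell_i\le\delta(g-g(y_i))\le\delta g$. The bounds extend to the endpoints by continuity. ∎
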